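# The minimax pointwise rate for the weak conditional Fréchet mean under source and quadratic growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak conditional Fréchet mean of Bhattacharjee, Li and Xue is a regression function between metric spaces, obtained by projecting squared distances onto a reproducing kernel Hilbert space (RKHS). Under entropy and quadratic growth conditions and a coordinatewise smoothness condition of order $\beta\in(0,1]$, their pointwise error bound is at best $n^{-\beta/(2\beta+2)}$. We add a moment condition, satisfied after rescaling by every bounded kernel, and construct a new estimator with the strictly larger exponent $(2\beta+1)(\beta+1)/(4\beta^2+12\beta+7)$. No estimator can guarantee a faster rate under these hypotheses, and none can guarantee any rate if the added condition is dropped. For a dense RKHS the exponent rises to $(2\beta+1)/(4\beta+6)$. More generally, we prove matching upper and lower bounds, without logarithmic factors, for a three-parameter family of models with $n$ responses and $N\ge n$ predictors. They show that unlabeled predictors can improve the exponent when the RKHS is not dense. The estimator is tuned using the model parameters. The lower bounds use responses on a circle and the linear kernel on $\ell_2$.

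## 1 Introduction

Distributions, correlation matrices, networks and directions are examples of *random objects*: data for which distances are available but linear operations may not be. Petersen and Müller (2019) regressed such a response $Y\in(\Omega_Y,d)$ on a Euclidean predictor by minimizing a weighted mean of squared distances. Bhattacharjee, Li and Xue (2025), hereafter BLX, extended this to object-valued predictors using the weak conditional expectation of Li and Song (2022). Their target is
$$f_\oplus(x)=\operatorname*{argmin}_{y\in\Omega_Y}J(y),\tag{1}$$
where $J(y)$ is the value at $x$ of the least squares projection of $d^2(Y,y)$ onto an RKHS plus constants. The projection need not equal the conditional expectation, which is why the mean is called weak.

The main convergence result of BLX is their Theorem 8; we use the numbering of their arXiv version. It bounds the error at $x$ by $O_P(\epsilon_n^\beta+\epsilon_n^{-1}n^{-1/2})$, where $\epsilon_n$ is a ridge parameter and $\beta\in(0,1]$ measures smoothness. This is at best $n^{-1/4}$, and BLX suggest that $n^{-1/3}$ should be attainable.

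Faster rates are known for related problems. Sang and Li (2022) and Choi, Tang and Li (2026) sharpen rates for regression operators under eigenvalue decay, and Im and Kurisu (2026) give minimax results for local Fréchet regression. The closest work is Seo, Kim and Kim (2026), who bound the integrated error of kernel ridge Fréchet regression with unlabeled predictors. They allow regression functions outside the RKHS, which we do not. However, they require the projection to equal the conditional expectation, use spectral gaps, and impose smoothness on differences of squared distances divided by the distance between their arguments. They do not claim optimality. None of these results determines the rate for (1).

We determine it here. The table assumes the hypotheses of BLX, including the coordinatewise inequality in their Assumption 10. All rows after the first also use a moment condition on the kernel, Assumption 1 below.

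| Setting | Exponent of $n^{-1}$ | $\beta=1$ | $\beta\downarrow0$ |
|---|---|---|---|
| BLX | $\beta/(2\beta+2)$ | $1/4$ | $0$ |
| General (optimal) | $(2\beta+1)(\beta+1)/(4\beta^2+12\beta+7)$ | $6/23$ | $1/7$ |
| Well specified, e.g. dense RKHS (optimal) | $(2\beta+1)/(4\beta+6)$ | $3/10$ | $1/6$ |
| $\Omega_Y$ a subset of a Euclidean space | $(2\beta+1)/(4\beta+4)$ | $3/8$ | $1/4$ |

Optimality refers to the worst case over the kernels, laws and response spaces that the hypotheses allow. In particular, $n^{-1/3}$ is not attainable in general.

The gap between the second and third rows is specific to weak means. The difference $d^2(Y,y)-d^2(Y,y')$ is uniformly of order $d(y,y')$, but its projection can be much larger at rare predictor values. Uncertainty about the predictor distribution can then outweigh the noise in the responses. In fixed-dimensional misspecified linear regression, unlabeled predictors can reduce the asymptotic variance (Chakrabortty and Cai, 2018). Here they can change the exponent.

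Section 2 states the assumptions, Section 3 constructs the estimator, and Section 4 gives the upper and lower bounds. Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Weak conditional Fréchet mean

### 2.1 Kernels and covariance operators

Let $(\Omega_Y,d)$ be a separable metric space. Let $\kappa$ be a measurable positive definite kernel on $\Omega_X$ with separable RKHS $\mathcal M$, and suppose $E\kappa(X,X)<\infty$. Write $\kappa_x=\kappa(\cdot,x)$, $U(y)=d^2(Y,y)$ and
$$\mu=E\kappa_X,\qquad \Sigma=E[(\kappa_X-\mu)\otimes(\kappa_X-\mu)],\qquad \Sigma_{XU(y)}=E[(\kappa_X-\mu)U(y)].$$
As in BLX, suppose that $\Sigma_{XU(y)}\in\operatorname{ran}(\Sigma)$, and put $R_y=\Sigma^\dagger\Sigma_{XU(y)}$, where $\dagger$ denotes the Moore–Penrose inverse. Fix $x\in\Omega_X$, not necessarily in the support of $X$, and let $u=\kappa_x-\mu$. The objective in (1) is
$$J(y)=EU(y)+\langle u,R_y\rangle .$$

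We call the law *well specified* if, for each $y$,
$$E[U(y)\mid X]=EU(y)+\langle\kappa_X-\mu,R_y\rangle\quad\text{almost surely}.\tag{2}$$
The difference of the two sides is orthogonal to $\mathcal M+\mathbb R$ in $L_2(P_X)$, so (2) holds whenever that space is dense.

**Assumption 1.** For all $w\in\mathcal M$, $\;E\{\|\kappa_X-\mu\|^2\langle\kappa_X-\mu,w\rangle^2\}\le\langle w,\Sigma w\rangle$.

A constant on the right can be removed by rescaling $\kappa$, which leaves $J$ unchanged. The assumption therefore covers all bounded kernels, and all finite-rank kernels with $E\kappa(X,X)^2<\infty$. Conditions of this form are standard in stochastic approximation (Bach and Moulines, 2013). Summing over an orthonormal basis gives $(\operatorname{tr}\Sigma)^2\le E\|\kappa_X-\mu\|^4\le\operatorname{tr}\Sigma$, so $\operatorname{tr}\Sigma\le1$.

### 2.2 Geometry of the response space

Fix $L\ge1$. Write $f=f_\oplus(x)$, let $B_\delta$ be the closed ball of radius $\delta$ about $f$, and let $\mathcal N$ denote covering numbers.

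**Assumption 2.** The diameter of $\Omega_Y$ is at most $L$, and one of the following holds:

(i) $\sup_{\delta>0}\int_0^1\sqrt{1+\log\mathcal N(t\delta,B_\delta)}\,dt\le L$;

(ii) $\Omega_Y$ is isometric to a subset of a Hilbert space.

**Assumption 3.** $J(y)-J(f)\ge d^2(y,f)/L$ for all $y\in\Omega_Y$.

The hypotheses of BLX imply Assumptions 2(i) and 3 for some $L$. They assume that $\Omega_Y$ has a finite entropy integral, so it is totally bounded. They also assume (i) for $\delta$ below some $\delta_0$, and for larger $\delta$ we have $\mathcal N(t\delta,B_\delta)\le\mathcal N(t\delta_0/2,\Omega_Y)$. Finally, they assume a well-separated minimizer with local quadratic growth, which on a bounded space gives Assumption 3.

Alternative (ii) includes the Wasserstein space over a compact interval. That Hilbert geometry can replace entropy is known (Schötz, 2019; Seo, Kim and Kim, 2026).

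### 2.3 Smoothness and leverage

Let $s>0$ and $a,p\in[0,1]$.

**Assumption 4.** For all $y\ne y'$, $R_y-R_{y'}=\Sigma^sh$ for some $h$ with $\|h\|\le L\,d(y,y')^a$.

**Assumption 5.** $\langle u,(\Sigma+\epsilon I)^{-1}u\rangle\le L\epsilon^{-p}$ for all $\epsilon>0$.

For $a=0$, Assumption 4 is a source condition that holds uniformly in $y$. For $p=1$, Assumption 5 holds as soon as $L\ge\|u\|^2$.

Let $\lambda_j$ be the positive eigenvalues of $\Sigma$. Assumption 10 of BLX states that, for a corresponding system of orthonormal eigenfunctions $\phi_j$ and all $j$,
$$\sup_y\big|\operatorname{cov}\{\phi_j(X),d^l(Y,y)\}\big|\le C_0\lambda_j^{2+\beta},\qquad l=1,2.\tag{3}$$
We have written absolute values because the sign of $\phi_j$ is arbitrary. BLX take $C_0=1$, which can be arranged by rescaling $\kappa$. They follow (3) with the operator statement
$$\sup_y\big\|(\Sigma^\dagger)^{1+\beta}E[(\kappa_X-\mu)d^l(Y,y)]\big\|<\infty,\qquad l=1,2.\tag{4}$$
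Condition (3) is stronger than (4). Since $\sum_j\lambda_j<\infty$, it gives Assumption 4 with $a=0$ and $s=\beta+1/2$, whereas (4) gives $s=\beta$. We treat both.

## 3 Estimation

We observe $N$ independent copies of $X$, and the responses of the first $n$, where $N\ge n\ge12$. The usual setting is $N=n$.

### 3.1 Construction of the weights

If $\Sigma w=u$ had a solution, then $J(y)$ would equal $EU(y)+\operatorname{cov}\{w(X),U(y)\}$. We solve this equation approximately, using predictors only.

Put $n_0=\lfloor n/2\rfloor$ and $M=\lfloor N/12\rfloor$. From the predictors with index above $n_0$, form $3M$ disjoint pairs $(X_i',X_i'')$, and set $z_i=(\kappa_{X_i'}-\kappa_{X_i''})/\sqrt2$. Then $E(z_i\otimes z_i)=\Sigma$. For a step size $\eta>0$, define $w_0=0$ and
$$w_i=w_{i-1}+\eta\{\kappa_x-\kappa_{X_i'}-\langle z_i,w_{i-1}\rangle z_i\},\qquad \bar w=\frac1{M^2}\sum_{j=M}^{2M-1}\sum_{m=j}^{j+M-1}w_m.\tag{5}$$
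This takes $O(N^2)$ kernel evaluations and no matrix inversion.

The ingredients of (5) are known. It is averaged stochastic approximation (Polyak and Juditsky, 1992; Dieuleveut and Bach, 2016), applied to a linear system as in Agarwal, Bullins and Hazan (2017). Discarding early iterates avoids saturation (Mücke, Neu and Rosasco, 2019). Sui et al. (2026) also learn pointwise RKHS weights from unlabeled predictors.

### 3.2 Model fitting and tuning

Let $E_{n_0}$ be the average over the first $n_0$ labeled observations, and put
$$J_n(y)=E_{n_0}\big[\{1+\bar w(X)-E_{n_0}\bar w(X)\}\,d^2(Y,y)\big].$$
The estimator $\hat f$ is any measurable choice with $J_n(\hat f)\le\inf J_n+1/n$. One can take the first such point in a fixed dense sequence.

The tuning is expressed through
$$\nu=\frac{2(2-a)}{2s+1-p},\qquad \tau=\frac{1-a}{2s+1},\qquad \theta_1=\frac1{2+p\nu},\qquad \theta_2=\frac1{2+p\nu+2\tau}.$$
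These satisfy
$$(2s+1)(\nu-2\tau)=2+p\nu=1/\theta_1.\tag{6}$$
For a target accuracy $r\in(0,1]$, we use $\eta=(16Nr^\nu)^{-1}$.

## 4 Convergence results

Throughout, $C$ denotes constants that depend only on $(s,a,p,L)$.

### 4.1 Convergence of the weights

We first bound the increments of the regression functions.

**Lemma 1.** Under Assumptions 2 and 4, for each $t\in[0,s]$ and $y\ne y'$ we have $R_y-R_{y'}=\Sigma^th_t$ with $\|h_t\|\le C\,d(y,y')^{1-(2t+1)\tau}$.

In particular, $\|R_y-R_{y'}\|\le C\,d(y,y')^{1-\tau}$. The loss of $\tau$ here is what separates $\theta_2$ from $\theta_1$.

To describe the error of $\bar w$, set $\epsilon=1/(M\eta)$ and $\sigma^2=1+\langle u,(\Sigma+\epsilon I)^{-1}u\rangle$. Define the martingale differences
$$\zeta_i=-(\kappa_{X_i'}-\mu)+\Sigma w_{i-1}-\langle z_i,w_{i-1}\rangle z_i .$$

**Proposition 1.** Suppose Assumption 1 holds and $\eta\le1/16$. Then
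$$V:=\sum_{m=0}^{3M}\big(1+E\|\Sigma^{1/2}w_m\|^2\big)\le32M\sigma^2,\qquad 1+E\|\Sigma^{1/2}\bar w\|^2\le32\sigma^2 .$$
Moreover, $\Sigma\bar w-u=-b+\Xi-W$, where $b$ is deterministic, $\Xi=\sum_{i\le 3M}\chi_i\zeta_i$ with constants $\chi_i\in[0,1/M]$, and, for $0\le t\le1/2$,
$$\|\Sigma^sb\|^2\le C\epsilon^{2s+1}\sigma^2,\qquad E\|\Xi\|^2\le C\sigma^2/M,\qquad E\|\Sigma^tW\|^2\le C\epsilon^{2t}\sigma^2/M .$$

### 4.2 Rates for the weak conditional Fréchet mean

**Theorem 1.** Suppose Assumptions 1–5 hold.

(a) With $r=\max(n^{-\theta_1},N^{-\theta_2})$, the estimator satisfies
$$P\{d(\hat f,f_\oplus(x))>Tr\}\le C/T^2\qquad\text{for all }T>0 .$$
In particular, $E\,d(\hat f,f_\oplus(x))\le Cr$.

(b) If the law is well specified and $(1-a)\theta_1\le s$, the same holds with $r=n^{-\theta_1}$.

The inequality in (b) holds whenever $s\ge1/2$, $p=1$ or $a=1$. We next specialize to the smoothness condition of BLX.

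**Corollary 1.** Suppose Assumptions 1–3 hold, and (3) holds for $l=2$ and some $\beta>0$. Let $N=n$. With the appropriate step size, $d(\hat f,f_\oplus(x))=O_P(n^{-\theta})$ in each of the following cases.

1. In general, with $\theta=(2\beta+1)(\beta+1)/(4\beta^2+12\beta+7)$.
2. For a well-specified law, with $\theta=(2\beta+1)/(4\beta+6)$.
3. If $\Omega_Y$ is isometric to a subset of a finite-dimensional Euclidean space, with $\theta=(2\beta+1)/(4\beta+4)$.
4. For a well-specified law with $\sum_j\lambda_j^p<\infty$, where $0<p\le1$, and for $x$ outside a $P_X$-null set, with $\theta=1/2-p/(2\beta+3)$.

The first exponent exceeds $\beta/(2\beta+2)$ exactly when $2+\beta-2\beta^2>0$. This holds on the whole range $0<\beta\le1$ considered by BLX. Part 3 covers their examples of correlation matrices and graph Laplacians with the Frobenius metric.

### 4.3 Optimality

In this subsection $\Omega_X=\ell_2$, $\kappa$ is the inner product, $x=0$, and $\Omega_Y$ is the circle $\mathbb R/2\mathbb Z$ with arc length. Let $\mathcal P$ consist of the laws that satisfy Assumptions 1–5 and $\|X\|\le1/2$. Let $\mathcal P_0$ consist of its well-specified members. We take $L$ larger than a constant depending only on $(s,a,p)$.

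**Theorem 2.** For all $N\ge n\ge1$ and every estimator $\tilde f$,
$$\sup_{P\in\mathcal P}P\{d(\tilde f,f_\oplus(x))\ge2^{-10}\max(n^{-\theta_1},N^{-\theta_2})\}\ge\tfrac14,$$
$$\sup_{P\in\mathcal P_0}P\{d(\tilde f,f_\oplus(x))\ge2^{-10}n^{-\theta_1}\}\ge\tfrac14 .$$
If $(s,a,p)=(\beta+1/2,0,1)$, both bounds remain true for the laws that also satisfy (3), with $C_0$ depending only on $\beta$.

Both rates in Theorem 1 are therefore minimax over these classes. On $\mathcal P$, the rate $n^{-\theta_1}$ is attainable if and only if $N$ is at least of order $n^{1+2\tau\theta_1}$. Under (3) with $\beta=1$, for example, $n^{23/20}$ predictors are necessary and sufficient to raise the exponent from $6/23$ to $3/10$.

The theorem of BLX concerns a single law as $n\to\infty$. Our rate is optimal in that sense too.

**Theorem 3.** Let $a=0$, $p=1$ and $N=n$. Let $(\tilde f_n)$ be any sequence of estimators, and let $c_n\to0$ be positive.

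(a) There is a law in $\mathcal P$ under which $d(\tilde f_n,f_\oplus(x))$ is not $O_P(c_nn^{-\theta_2})$.

(b) There is a law satisfying Assumptions 2–5 and $E\kappa(X,X)<\infty$ under which $d(\tilde f_n,f_\oplus(x))$ is not $O_P(c_n)$.

In both parts the law can be chosen to satisfy (4) with $\beta=s$ and, if $s>1/2$, (3) with $\beta=s-1/2$.

Part (b) shows that Assumption 1 cannot simply be omitted: the population hypotheses of BLX, which require only $E\kappa(X,X)<\infty$, guarantee no rate for any estimator.

The distinction between (3) and (4) also matters. If only (4) is assumed, then $\theta_1=\beta/(2\beta+2)$ and $\theta_2<\theta_1$. The exponent of BLX is then the minimax exponent for well-specified laws, but it is unattainable in general. At $\beta=1$ the general exponent is $3/14$.

## 5 Discussion

Under Assumptions 1–5, the minimax error for the weak conditional Fréchet mean has two terms, one for observing responses and one for learning the predictor distribution. For $N=n$ and $a<1$ the second dominates. It can be removed by enough unlabeled predictors, by Lipschitz increments ($a=1$), or by correct specification in the range of Theorem 1(b).

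Our lower bounds are worst-case statements, and their prediction point lies outside the support of $X$. Particular kernels, points and response spaces can allow faster rates, as parts 3 and 4 of Corollary 1 show. The upper bounds concern the estimator of Section 3, not the ridge estimator of BLX. Choosing the step size without knowing $(s,a,p)$ is left open.

## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 1

Let $g=R_y-R_{y'}=\Sigma^sh$ and $\delta=d(y,y')$. Since $|U(y)-U(y')|\le2L\delta$,
$$\|\Sigma^{1/2}g\|^2=\operatorname{cov}\{g(X),U(y)-U(y')\}\le2L\delta\,\|\Sigma^{1/2}g\| .$$
Thus $\|\Sigma^{s+1/2}h\|\le2L\delta$. Put $h_t=\Sigma^{s-t}h$ and $\varphi=(2t+1)/(2s+1)$. Hölder's inequality in the spectral expansion gives
$$\|h_t\|\le\|\Sigma^{s+1/2}h\|^{1-\varphi}\|h\|^{\varphi}\le C\delta^{1-(1-a)\varphi}.\qquad\square$$

### A.2 Proof of Proposition 1

Let $Q=I-\eta\Sigma$, so that $0\le Q\le I$ and $w_i=Qw_{i-1}+\eta u+\eta\zeta_i$. Then
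$$Ew_m=\eta\sum_{j<m}Q^ju,\qquad \tilde w_m:=w_m-Ew_m=\eta\sum_{i\le m}Q^{m-i}\zeta_i .$$

Write $z_i=(A-A')/\sqrt2$, where $A,A'$ are independent copies of $\kappa_X-\mu$. By Assumption 1 and $\operatorname{tr}\Sigma\le1$, for fixed $w$,
$$E\|z_i\|^2\langle z_i,w\rangle^2\le E(\|A\|^2+\|A'\|^2)(\langle A,w\rangle^2+\langle A',w\rangle^2)\le4\|\Sigma^{1/2}w\|^2 .$$
Hence $E\|\zeta_i\|^2\le8(1+E\|\Sigma^{1/2}w_{i-1}\|^2)$. By induction $V$ is finite, and $\sum_iE\|\zeta_i\|^2\le8V$.

For $m\le3M$, the function $\psi(\lambda)=\eta\sum_{j<m}(1-\eta\lambda)^j$ is at most $\min(1/\lambda,3/\epsilon)$. So $\lambda\psi^2\le\psi\le4/(\lambda+\epsilon)$, and $1+\|\Sigma^{1/2}Ew_m\|^2\le4\sigma^2$. Orthogonality of martingale differences and $\eta\sum_{j\ge0}\Sigma Q^{2j}\le I$ give
$$\sum_{m\le3M}E\|\Sigma^{1/2}\tilde w_m\|^2\le8\eta V .$$
Therefore $V\le16M\sigma^2+V/2$, which is the bound on $V$. The bound on $\bar w$ follows from Jensen's inequality, because $\bar w$ is a convex combination of the $w_m$ with coefficients at most $1/M$.

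Let $b=u-\Sigma E\bar w$. This is a convex combination of vectors $Q^mu$ with $m\ge M$, so
$$\|\Sigma^sb\|^2\le\sigma^2\sup_{\lambda\ge0}\lambda^{2s}(\lambda+\epsilon)e^{-2\lambda/\epsilon}\le C\epsilon^{2s+1}\sigma^2 .$$

Next, $\Sigma\tilde w_m=\zeta_{m+1}-(\tilde w_{m+1}-\tilde w_m)/\eta$. Averaging as in (5) and telescoping gives $\Sigma(\bar w-E\bar w)=\Xi-W$, where
$$\Xi=\frac1{M^2}\sum_{j=M}^{2M-1}\sum_{i=j+1}^{j+M}\zeta_i,\qquad W=\frac\epsilon M\sum_{j=M}^{2M-1}(\tilde w_{j+M}-\tilde w_j).$$
Thus $E\|\Xi\|^2\le8V/M^2$. Since $E\|\tilde w_m\|^2\le8\eta^2V$, we also have $\epsilon\sum_{m\le3M}E\|\tilde w_m\|^2\le24\eta V$. By the Cauchy–Schwarz inequality,
$$E\|(\Sigma+\epsilon I)^{1/2}W\|^2\le\frac{2\epsilon^2}M\cdot32\eta V\le C\epsilon\sigma^2/M .$$
The last claim follows from $\lambda^{2t}\le\epsilon^{2t-1}(\lambda+\epsilon)$. $\square$

### A.3 A maximal inequality

Write $\Delta_y(v)=d^2(v,y)-d^2(v,f)$. Measures below live on the completion of $\Omega_Y$, where regular conditional laws exist.

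**Lemma 2.** Suppose Assumption 2 holds. Let $\xi_i(y)=\int\Delta_y\,d\Pi_i$ for finitely many $i$, where $\Pi_i$ is a random signed measure of total variation at most $\Lambda_i$. Suppose that for each $y$ the $\xi_i(y)$ are martingale differences for a common filtration. Then
$$E\sup_{y\in B_\delta}\Big|\sum_i\xi_i(y)\Big|^2\le C\delta^2\sum_iE\Lambda_i^2 .$$

*Proof.* Consider case (i). For $q\ge2$, the function $F(v)=\|v\|_q^2$ on $\mathbb R^K$ satisfies
$$F(v+v')\le F(v)+\nabla F(v)\cdot v'+(q-1)F(v')$$
(Dümbgen et al., 2010). Apply this successively to martingale differences $v_i\in\mathbb R^K$, with $q=2+2\log K$. We obtain Nemirovski's inequality,
$$E\Big\|\sum_iv_i\Big\|_\infty^2\le e(1+2\log K)\sum_iE\|v_i\|_\infty^2 .$$

Take minimal $2^{-j}\delta$-nets of $B_\delta$, starting with $\{f\}$ at $j=0$, and link each point to a nearest point of the preceding net. Since $|\xi_i(y)-\xi_i(y')|\le2L\Lambda_id(y,y')$, the largest increment of $\sum_i\xi_i$ over the links at level $j$ has $L_2$ norm at most
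$$C2^{-j}\delta\,\{1+\log\mathcal N(2^{-j}\delta,B_\delta)\}^{1/2}\Big(\sum_iE\Lambda_i^2\Big)^{1/2}.$$
Summing over $j$ proves the claim, because $\xi_i$ is continuous and $\xi_i(f)=0$.

In case (ii), place $f$ at the origin. Then $\Delta_y(v)=\langle\Phi(y),(1,v)\rangle$ with $\Phi(y)=(\|y\|^2,-2y)$, and $\|\Phi(y)\|\le C\delta$ on $B_\delta$. The projections of $\int(1,v)\,\Pi_i(dv)$ onto the closed span of $\Phi(\Omega_Y)$ are martingale differences of norm at most $C\Lambda_i$. Their orthogonality proves the claim. $\square$

### A.4 Proof of Theorem 1

*The step size.* We have $(1-p)\nu\le2(2-a)/(2s+1)\le2+2\tau$, so $\nu\theta_2\le1$. In case (b), (6) gives $\nu\theta_1=\{1+2(1-a)\theta_1\}/(2s+1)\le1$. In both cases $Nr^\nu\ge1$, so Proposition 1 applies. Moreover, $\epsilon$ lies between two absolute multiples of $r^\nu$, and $\sigma\le Cr^{-p\nu/2}$ by Assumption 5. Together with (6) and $r\ge n^{-\theta_1}$, this yields
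$$\sigma n^{-1/2}\le Cr,\qquad \sigma\epsilon^{s+1/2}\le Cr^{2-a}.\tag{7}$$

*The error of the objective.* Put $g_y=R_y-R_f$ and $G(X)=1+\langle\kappa_X-\mu,\bar w\rangle$. Let $E'$ denote expectation with $\bar w$ held fixed. Then $E'(G\Delta_y)=E\Delta_y+\langle\Sigma\bar w,g_y\rangle$, so
$$(J_n-J)(y)-(J_n-J)(f)=(E_{n_0}-E')(G\Delta_y)-(E_{n_0}G-1)E_{n_0}\Delta_y+\langle-b+\Xi-W,g_y\rangle .\tag{8}$$
Let $D(\delta)$ be the supremum of the absolute value of (8) over $B_\delta$. We show that
$$\{ED(\delta)^2\}^{1/2}\le Cr\delta\qquad\text{for all }\delta\ge r.\tag{9}$$
Each contribution below is the $L_2$ norm of a supremum over $B_\delta$.

We have $E'G=1$ and $E'G^2=1+\|\Sigma^{1/2}\bar w\|^2$. For the first term of (8), apply Lemma 2 conditionally on $\bar w$, with $\Lambda_i=(|G(X_i)|+E'|G|)/n_0$. For the second, use $|\Delta_y|\le2L\delta$. By Proposition 1 and (7), these two terms contribute at most $C\sigma n^{-1/2}\delta\le Cr\delta$.

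By Assumption 4 and (7), the term containing $b$ contributes at most $C\sigma\epsilon^{s+1/2}\delta^a\le Cr^{2-a}\delta^a\le Cr\delta$.

In case (a), Lemma 1 and Proposition 1 with $t=0$ show that $\Xi-W$ contributes at most $C\sigma N^{-1/2}\delta^{1-\tau}$. Since $N^{-1/2}\le r^{1+p\nu/2+\tau}$, this is at most $Cr\delta$. So (9) holds in case (a).

In case (b), equation (2) says that
$$\langle\kappa_X-\mu,g_y\rangle=\int\Delta_y\,d(P_{Y|X}-P_Y).$$
Both sides are continuous in $y$, the left by Lemma 1, so almost surely this holds for all $y$. Also, $\langle\Sigma w,g_y\rangle=\operatorname{cov}\{w(X),\Delta_y(Y)\}$ is the integral of $\Delta_y$ against a signed measure of total variation at most $\|\Sigma^{1/2}w\|$. Lemma 2 therefore applies to $\xi_i(y)=\chi_i\langle\zeta_i,g_y\rangle$, with
$$\Lambda_i=2M^{-1}\big(1+\|\Sigma^{1/2}w_{i-1}\|+|\langle z_i,w_{i-1}\rangle|\big),\qquad \sum_iE\Lambda_i^2\le CV/M^2 .$$
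Thus $\Xi$ contributes at most $C\sigma N^{-1/2}\delta\le Cr\delta$.

For $W$, take $t=(1-a)\theta_1$, which is at most $\min(s,1/2)$. By (6), $\nu t=(2t+1)\tau$. Lemma 1 and Proposition 1 bound the contribution of $W$ by
$$C\sigma N^{-1/2}\epsilon^t\delta^{1-(2t+1)\tau}\le Cr\delta\,(r/\delta)^{\nu t}\le Cr\delta .$$
So (9) holds in case (b).

*Localization.* We use the standard peeling argument (van der Vaart and Wellner, 1996, Section 3.2). Let $T^2\ge2L$; smaller $T$ are absorbed into $C$. Suppose $2^jTr<d(\hat f,f)\le2^{j+1}Tr$ for some $j\ge0$. Assumption 3 and $1/n\le r^2$ give
$$D(2^{j+1}Tr)\ge4^jT^2r^2/L-r^2\ge4^jT^2r^2/(2L).$$
By (9) and Markov's inequality, this has probability at most $C4^{-j}T^{-2}$. Summing over $j$ completes the proof. $\square$

### A.5 Proof of Corollary 1

Suppose $\sum_j\lambda_j^p<\infty$, which is always true for $p=1$, and put $s=1+\beta-p/2$. By (3),
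$$\sum_j\lambda_j^{-2s}\langle\phi_j,R_y\rangle^2\le C_0^2\sum_j\lambda_j^p .$$
So Assumption 4 holds with $a=0$. Parts 1 and 2 are Theorem 1 with $(s,a,p)=(\beta+1/2,0,1)$.

In part 3, $R_y-R_{y'}=-2\Sigma^\dagger E[(\kappa_X-\mu)\langle Y,y-y'\rangle]$ is linear in $y-y'$. Expand $y-y'$ in a fixed basis of $\operatorname{span}(\Omega_Y-\Omega_Y)$ consisting of such differences. This gives Assumption 4 with $s=\beta+1/2$ and $a=1$. Now apply Theorem 1(a) with $p=1$.

In part 4, $E\sum_j\lambda_j^{p-1}\langle\kappa_X-\mu,\phi_j\rangle^2=\sum_j\lambda_j^p<\infty$, and $\kappa_X-\mu$ is almost surely orthogonal to $\ker\Sigma$. Since $\lambda+\epsilon\ge\lambda^{1-p}\epsilon^p$, Assumption 5 holds at almost every $x$, with $L$ depending on $x$. Apply Theorem 1(b) with $s=1+\beta-p/2$ and $a=0$. $\square$

## Appendix B. Proofs of the lower bounds

Here $C$ depends only on $(s,a,p)$. We construct laws indexed by signs $\omega_k$, together with a prediction point $x$ that does not depend on the signs. The index $k$ ranges over $\{1\}$ or over all positive integers.

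Translating $X$ and $x$ moves $x$ to $0$ without changing $\Sigma$, $u$ or $R_y$. When $\|X-x\|\le C$, a further rescaling gives $\|X\|\le1/2$ and hence Assumption 1. The rescaling leaves $J$ unchanged and alters the constants in Assumptions 4 and 5, (3) and (4) by fixed factors. We leave both operations implicit. The circle satisfies Assumption 2(i).

### B.1 Objective functions on the circle

Let $\delta_1\le1/64$, $\delta_{k+1}\le\delta_k/64$ and $t_k=\delta_k/16$. Let $Z_k$ be uniform on the $2^{k-1}$ points $\sum_{j<k}\pm t_j$, with $Z_1=0$. Distinct points of this set are at least $4\delta_k$ apart. Let $I_k$ be the union of the intervals of radius $\delta_k$ about them.

For an independent fair sign $S$, define
$$h_k(y)=-\tfrac12E\big[S\,d^2\{Z_k+S(1-\delta_k),y\}\big].$$
The points $z\pm(1-\delta_k)$ are $2\delta_k$ apart on the circle. Hence $|h_k|\le\delta_k$, and the same bound holds with $d$ in place of $d^2$.

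The derivative of $d^2(z,y)$ in $y$ is twice the representative of $y-z$ in $(-1,1)$. It follows that $h_k'=2^{1-k}\mathbf 1_{I_k}-\delta_k$ almost everywhere. In particular,
$$|h_k(y)-h_k(y')|\le\min\{d(y,y'),2\delta_k\}\le2\delta_k^{1-a}d(y,y')^a.\tag{10}$$

Put $\rho_k=2^{1-k}-\delta_k\ge2^{-k}$. For $y\in[-1,1]$, define
$$F_\omega(y)=y^2-2\sum_k\omega_kt_kh_k(y)/\rho_k,\qquad m_\omega=\sum_k\omega_kt_k .$$
The point $m_\omega$ is within $2t_k$ of the support of $Z_k$, so $y\notin I_k$ implies $|y-m_\omega|\ge14t_k$. Therefore, almost everywhere,
$$|F_\omega'(y)-2(y-m_\omega)|\le4\sum_{k:\,y\notin I_k}t_k\le|y-m_\omega| .$$
Integration gives $F_\omega(y)-F_\omega(m_\omega)\ge d^2(y,m_\omega)/2$. Any law with $J=F_\omega$ thus satisfies Assumption 3, with $f_\oplus(x)=m_\omega$.

Flipping $\omega_k$ moves $m_\omega$ by $2t_k$. Suppose the laws of the data under $\omega$ and its flip $\omega'$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, every estimator then satisfies
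$$P_\omega\{d(\tilde f,m_\omega)\ge t_k\}+P_{\omega'}\{d(\tilde f,m_{\omega'})\ge t_k\}\ge\tfrac12.\tag{11}$$
We also use the fact that random signs with means $q$ and $-q$ have divergence $q\log\frac{1+q}{1-q}\le4q^2$ when $0\le q\le1/2$.

### B.2 Placing the signs in the predictor distribution

Let $e_0,e_k,e_k'$ be orthonormal in $\ell_2$, with infinite-dimensional orthogonal complement. Put $\pi_k=2^{-k-2}$. Choose numbers satisfying
$$0<\gamma_k\le\alpha_k\le\pi_k,\qquad \alpha_k\ge\delta_k^{2\tau}/8,\qquad H_k\ge1,$$
and set $q_k=\tfrac12(\gamma_k/\alpha_k)^s$. Let $S_k'$ be a sign with mean $-\omega_kq_k$, independent of $S$. Define $P_\omega$ as the following mixture.

| Probability | $X$ | $Y$ |
|---|---|---|
| $1/2$ | $e_0$ | $0$ |
| $\pi_k$, for each $k$ | $S\sqrt{\alpha_k/\pi_k}\,e_k$ | $Z_k+S(1-\delta_k)$ |
| $\gamma_k/H_k^2$, for each $k$ | $H_kS(e_k+S_k'e_k')$ | $0$ |
| the remainder | $0$ | $0$ |

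Always $E\|X\|^2<\infty$, and $\|X\|^2\le2$ if all $H_k=1$. Only the third row depends on $\omega$. Flipping $\omega_k$ therefore gives a divergence of at most $4\gamma_kq_k^2/H_k^2$ per observation.

*The objective.* We have $\mu=e_0/2$, and $\Sigma$ is block diagonal. It equals $1/4$ on $e_0$ and
$$\begin{pmatrix}\alpha_k+\gamma_k&-\omega_kq_k\gamma_k\\-\omega_kq_k\gamma_k&\gamma_k\end{pmatrix}$$
on $\operatorname{span}(e_k,e_k')$. This matrix maps $v_k:=e_k+\omega_kq_ke_k'$ to $\tilde\alpha_ke_k$, where $\tilde\alpha_k=\alpha_k+(1-q_k^2)\gamma_k\in[\alpha_k,2\alpha_k]$. The component of $\Sigma_{XU(y)}$ in this block is $-2\sqrt{\alpha_k\pi_k}\,h_k(y)e_k$. Hence
$$R_y=2\{y^2-EU(y)\}e_0-2\sum_k\frac{\sqrt{\alpha_k\pi_k}}{\tilde\alpha_k}h_k(y)v_k .$$
Take
$$x=e_0+\sum_kx_ke_k',\qquad x_k=\frac{t_k\tilde\alpha_k}{\rho_kq_k\sqrt{\alpha_k\pi_k}},\qquad\text{so that}\quad x_k^2\le8^k\delta_k^2\alpha_k/q_k^2.\tag{12}$$
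Our parameter choices will give $\sum_kx_k^2\le C$. Substitution shows that $J=F_\omega$.

*Smoothness.* Every unit eigenvector $v$ of block $k$, with eigenvalue $\lambda$, satisfies
$$|\langle v,v_k\rangle|\le C(\lambda/\alpha_k)^s.\tag{13}$$
For the larger eigenvalue this follows from $\lambda\ge\alpha_k$. The smaller eigenvalue lies in $[\gamma_k/2,\gamma_k]$. For it, the first row of the eigenvalue equation gives $|\langle v,e_k\rangle|\le q_k\gamma_k/\alpha_k\le q_k$. Thus $|\langle v,v_k\rangle|\le2q_k=(\gamma_k/\alpha_k)^s$, which proves (13).

Since $\delta_k^{1-a}\le C\alpha_k^{s+1/2}$, (10) and (13) give
$$|\langle v,R_y-R_{y'}\rangle|\le C\sqrt{\pi_k}\,\lambda^sd(y,y')^a .$$
The $e_0$ coordinate of $R_y$ is bounded and Lipschitz, and $\sum_k\pi_k<\infty$. So Assumption 4 holds.

For $a=0$, use the bound $|h_k|\le\delta_k$, and its version for $d$, in place of (10). The same calculation gives
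$$\sup_y\big|\operatorname{cov}\{\langle v,X\rangle,d^l(Y,y)\}\big|\le C\sqrt{\pi_k}\,\lambda^{s+1},\qquad l=1,2.\tag{14}$$
This implies (4) with $\beta=s$.

*The coordinatewise condition.* Suppose (14) holds. For each eigenpair $(\lambda,v)$ of block $k$, let $K=\lceil\pi_k/\lambda\rceil$. Add $K-1$ new orthogonal coordinates to $X$, each equal to $\sqrt\lambda$ times an independent fair sign.

This adds at most $2\sum_k\pi_k\le1/2$ to $\|X\|^2$. The eigenvalues do not depend on $\omega$, so the divergences are unchanged. So are $u$, $R_y$, $J$ and the validity of (2).

The span of $v$ and its new directions has an orthonormal basis of eigenvectors $\phi$ with $\langle\phi,v\rangle=K^{-1/2}$. For each of them, (14) gives
$$\sup_y\big|\operatorname{cov}\{\langle\phi,X\rangle,d^l(Y,y)\}\big|\le C\lambda^{s+3/2}.$$
The corresponding bound for $e_0$ is immediate. This is (3) with $\beta=s-1/2$.

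### B.3 Proof of Theorem 2

We use a single block and drop its index on $\delta,\alpha,\gamma,q,\omega$.

*The term in $N$.* In Section B.2 take
$$H_1=1,\qquad \delta=N^{-\theta_2}/64,\qquad \alpha=\delta^{2\tau}/8,\qquad \gamma=\delta^\nu/8 .$$
By (6), $\gamma\le\alpha$ and $4\gamma q^2=\delta^{1/\theta_2}/8$. By (6) and (12), $x_1^2\le C\delta^{(1-p)\nu}\le C\gamma^{1-p}$. Assumption 5 follows from
$$\langle u,(\Sigma+\epsilon I)^{-1}u\rangle\le\frac{1/4}{1/4+\epsilon}+\frac{x_1^2}{\gamma/2+\epsilon}\le C\epsilon^{-p}.\tag{15}$$
Both laws therefore belong to $\mathcal P$. Even if all $N$ responses are revealed, the divergence is at most $N\delta^{1/\theta_2}/8\le1/2$. Now apply (11) with $t_1=2^{-10}N^{-\theta_2}$.

*The term in $n$.* Take $\delta=n^{-\theta_1}/64$, $\gamma=\delta^\nu$ and $q=\tfrac12\delta^{1/(2\theta_1)}$. Let $S'$ be a sign with mean $\omega q$, independent of $S$. Let $(X,Y)$ equal each of
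$$(e_0,\,0)\qquad\text{and}\qquad\big(S\sqrt{2\gamma}\,e_1,\;SS'(1-\delta)\big)$$
with probability $1/2$. The three values of $X$ are affinely independent, so the law is well specified. Here $\Sigma=\operatorname{diag}(1/4,\gamma)$ and
$$R_y=2\{y^2-EU(y)\}e_0-\omega q\sqrt{2/\gamma}\,h_1(y)e_1 .$$

Take $x=e_0+x_1e_1$ with $x_1=t_1\sqrt{2\gamma}/(q\rho_1)$. Then $J=F_\omega$ and $x_1^2\le C\gamma^{1-p}$, so (15) holds again. By (6), $q\gamma^{-s-1/2}\delta^{1-a}=1/2$. With (10) this gives Assumption 4, and for $a=0$ it also gives (14). Thus both laws belong to $\mathcal P_0$.

The law of $X$ does not depend on $\omega$, so unlabeled predictors contribute no divergence. The total divergence is at most $2nq^2\le1/2$. Now apply (11) with $t_1=2^{-10}n^{-\theta_1}$.

Since $\mathcal P_0\subset\mathcal P$, both bounds follow. To obtain (3), add coordinates to either construction as in Section B.2. $\square$

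### B.4 Proof of Theorem 3

We use infinitely many blocks. Randomizing the signs and applying Fatou's lemma is a standard route to lower bounds for a fixed law (Antos, Györfi and Kohler, 2000).

Put $\alpha_k=\delta_k^{2\tau}$ and $\gamma_k=4^{k/s}\delta_k^\nu$. Since $\nu>2\tau>0$, the constraints of Sections B.1 and B.2 hold if the $\delta_k$ are chosen successively small enough. With $p=1$, (6) and (12) give
$$x_k^2\le4\cdot2^{-k},\qquad 4\gamma_kq_k^2=\Gamma^k\delta_k^{1/\theta_2},\qquad \Gamma=4^{2+1/s}.$$
Thus $\|x\|\le C$, and Assumption 5 holds.

Let $n_k=\lfloor H_k^2\Gamma^{-k}\delta_k^{-1/\theta_2}/2\rfloor$. Then (11) applies to the $k$th sign at sample size $n_k$. If the signs are independent and fair, it follows that
$$E_\omega P_\omega\{d(\tilde f_{n_k},m_\omega)\ge t_k\}\ge\tfrac14\qquad\text{for every }k .$$
By the reverse Fatou lemma, some fixed $\omega$ satisfies
$$\limsup_{k\to\infty}P_\omega\{d(\tilde f_{n_k},m_\omega)\ge t_k\}\ge\tfrac14.\tag{16}$$

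For (a), take $H_k=1$. Choose each $\delta_k$ so small that, in addition, $n_k\ge k$ and $16k\,c_{n_k}(4\Gamma^k)^{\theta_2}\le1$. Since $n_k\ge\Gamma^{-k}\delta_k^{-1/\theta_2}/4$, we get $t_k\ge k\,c_{n_k}n_k^{-\theta_2}$. Then (16) rules out $O_P(c_nn^{-\theta_2})$.

For (b), fix any admissible sequence $(\delta_k)$. Choose $H_k$ so large that $n_k\ge k$ and $t_k\ge k\,c_{n_k}$. The $H_k$ do not affect $\Sigma$, $u$, $R_y$ or $J$, and (16) rules out $O_P(c_n)$.

The assertions about (3) and (4) were proved in Section B.2. $\square$
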